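# Minimax Estimation of Two-Way Fixed Effect Variance Decompositions on Near-Critical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a worker–firm network can be before the variance decomposition of a two-way fixed effect regression ceases to be estimable. Residuals are Gaussian and homoscedastic, and links among $\nu$ nodes are independent, with probabilities of order $1/\nu$. The expected adjacency matrix has norm $1+\varepsilon$, where $1/\varepsilon$ and $\nu\varepsilon^3$ outgrow every power of $\ln\nu$. Conditional on the largest component, the minimax error over effects of bounded variance is of order $\min\{1,(\nu\varepsilon^5)^{-1/2}\}$. Uniform consistency thus begins at $\varepsilon=\nu^{-1/5}$, well after the giant component appears at $\nu^{-1/3}$. Bias-corrected OLS, clipped to the parameter range, attains this rate, so ridge cannot improve on it. If the effects are instead bounded deterministic means plus independent terms of bounded variance, drawn independently of the links, then a bias-corrected ridge estimator with a vanishing penalty is consistent over the whole range.

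## 1. Introduction

Consider the wage equation of Abowd, Kramarz and Margolis (1999),
$$y_{ij}=\mu_i+\phi_j+u_{ij},$$
observed once on each edge of a sparse bipartite network of workers $i$ and firms $j$. It is usually estimated on the largest connected component. Its main output is a decomposition of wage dispersion into the variance of worker effects, the variance of firm effects, and their covariance, which measures sorting.

He and Robin (2026) analyze ridge estimation of this model on a stochastic block network, and derive deterministic equivalents for its bias and variance. Their practical case for ridge rests in part on two simulated networks of about ten thousand nodes. On one, the homoscedastic bias correction of Andrews, Gill, Schank and Upward (2008) is accurate. On the other, which has only 8% fewer links, it returns negative variances, while ridge remains stable. Where exactly does the correction break down? And how much further can ridge, or any other estimator, go?

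We answer both questions for Gaussian homoscedastic residuals and near-critical networks with link probabilities of a common order (Assumption A below). Let $\nu$ be the population size and $1+\varepsilon$ the norm of the expected adjacency matrix. Let the largest component have $m$ nodes and $s$ residual degrees of freedom. Our main result is that, conditional on the network and over effects of bounded variance, the minimax root mean square error of each of the three components is of order
$$\min\Big\{1,\frac1{\sqrt{\nu\varepsilon^5}}\Big\},\qquad\text{equivalently}\qquad\min\Big\{1,\frac{\sqrt m}{s}\Big\}.$$
Bias-corrected OLS, clipped to the parameter range, attains this rate, and the lower bound holds even if the residual variance is known. In the range $\nu^{-1/3}\ll\varepsilon\ll\nu^{-1/5}$ there is a giant component, the decomposition is identified, and $s$ diverges. Yet not even the sign of sorting can be learned.

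We also show where a gain from ridge can come from. He and Robin draw the effects independently of the links, given node types. Under this restriction, a bias-corrected ridge estimator is consistent throughout Assumption A, including the range where the error of bias-corrected OLS diverges. In that range, however, the data cannot distinguish the restriction from alternatives with very different decompositions.

The closest statistical result is Lemma 3 of Kline, Saggio and Sølvsten (2020). It gives a trace condition that suffices for consistency of their leave-out estimator when leverages are bounded away from one, which excludes networks with bridges. Jochmans and Weidner (2019) relate the precision of OLS to connectivity. Cheng, Ho and Schorfheide (2025) estimate the effects themselves optimally within a class of shrinkage estimators. We know of no earlier minimax rate or necessary condition for the decomposition near the connectivity transition. Our reduction to the spectrum of the design uses classical testing arguments (Ingster and Suslina, 2003; Laurent, Loubes and Marteau, 2012). The new work lies in evaluating that spectrum without logarithmic losses.

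For the Erdős–Rényi graph, the emerging giant component is described by Ding, Kim, Lubetzky and Peres (2011). Their description underlies the mixing time of Ding, Lubetzky and Peres (2012) and the resistance bounds of Frieze, Pegden and Tkocz (2018). Do, Erde, Kang and Missethan (2021) obtain its size and number of cycles in the homogeneous bipartite case. Block models require a direct argument, and we borrow four ideas for it:

- ball estimates from Nachmias and Peres (2008) and Kozma and Nachmias (2009);
- sprinkling from Ajtai, Komlós and Szemerédi (1982);
- the view of the giant as a decorated expander from Benjamini, Kozma and Wormald (2014);
- eigenvalue bounds by paths from Diaconis and Stroock (1991).

Section 2 treats a given network and Section 3 introduces the random one. Section 4 studies its Laplacian. Section 5 contains the threshold and the result on ridge. Section 6 returns to the simulations of He and Robin. All proofs are collected in the Appendix.

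## 2. The two-way fixed effect model

Take a connected bipartite network with $n$ workers, $p$ firms, $m=n+p$ nodes and $N$ links. In matrix form,
$$Y=W\mu+F\phi+U=X\beta+U,\qquad U\sim\mathcal N(0,\sigma^2I_N),$$
where $W$ and $F$ hold the worker and firm dummies. Let $H$ be the orthogonal projection on the column space of $X$. The number of residual degrees of freedom is $s=N-m+1$, which is also the number of independent cycles of the network.

We identify $\beta$ with the function $f=(\mu,-\phi)$ on the nodes. Then $X\beta=\nabla f$, where $(\nabla f)_{ij}=f_i-f_j$, and $L=\nabla^\top\nabla$ is the graph Laplacian. We write $L^+$ for its Moore–Penrose inverse, $R_{uv}$ for the effective resistance between nodes $u$ and $v$, and $d_u$ for the degree of $u$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1 Variance components and bias correction

Let $Q_w$ and $Q_f$ be the empirical variances of the $N$ entries of $W\mu$ and $F\phi$. Let $Q_c$ be their empirical covariance, and set $q=Q_w+Q_f$. These quantities depend on $\beta$ only through $z=X\beta$. Thus
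$$Q_a=z^\top\Gamma_az,\qquad a\in\{w,f,c\},$$
for symmetric matrices $\Gamma_a=H\Gamma_aH$. The bias-corrected OLS estimator is
$$\widehat Q_a=Y^\top\Gamma_aY-\widehat\sigma^2\operatorname{tr}\Gamma_a,\qquad\widehat\sigma^2=\|(I-H)Y\|^2/s,$$
with $\widehat\sigma^2=0$ if $s=0$. Define
$$\Omega=\Gamma_w+\Gamma_f,\qquad\tau_1=\operatorname{tr}\Omega,\qquad\tau_2=\|\Omega\|_F,\qquad\tau_\infty=\|\Omega\|.$$
The limited mobility bias of the plug-in OLS estimate of $q$ is $\sigma^2\tau_1$.

### 2.2 Minimax risk on a given network

As is usual with fixed effects, we condition on the network and leave the dependence of $\beta$ on it unrestricted. Define
$$\mathcal R_a=\inf_{\widetilde Q}\ \sup_{q(\beta)\le1,\ \sigma\le1}\big[\mathbb E(\widetilde Q-Q_a)^2\big]^{1/2},$$
where $\widetilde Q$ is any function of the wages and the network. Let $\mathcal R_a^0\le\mathcal R_a$ be the same risk when $\sigma=1$ is known.

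**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following holds on every connected network. Put*
$$r=\min\big\{1,\ \tau_\infty^{1/2}+\tau_2+\tau_1/\sqrt{s+1}\big\}.$$

1. *We have $cr\le\max_a\mathcal R_a\le Cr$. The upper bound is attained by $\widehat Q_a$ clipped to $[-1,1]$.*
2. *If $\tau_1\ge8$, then $\mathcal R_a^0\ge c\min\{1,\tau_2\}$ for each $a$.*

## 3. A near-critical block model

The population has $n_0$ workers and $p_0$ firms, with $\nu=n_0+p_0$. Each pair $(i,j)$ is linked independently with probability $p_{ij}$. Call the resulting graph $G$, and let $\mathfrak B=(p_{ij})$. The estimation sample is the component $\mathcal C$ with the most nodes, ties being broken by the smallest label. All the notation of Section 2 now refers to $\mathcal C$, so the risks $\mathcal R_a$ are random variables.

**Assumption A.** For a constant $\kappa$, we have $n_0,p_0\ge\nu/\kappa$ and $1/(\kappa\nu)\le p_{ij}\le\kappa/\nu$ for all $i,j$. Moreover $\|\mathfrak B\|=1+\varepsilon$, where both $1/\varepsilon$ and $\nu\varepsilon^3$ tend to infinity faster than every power of $\ln\nu$.

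He and Robin's model has $p_{ij}=\theta_j\mathsf C(k_i,\ell_j)/n_{k_i}$, with affinity matrix $\mathsf C$. It satisfies the first part of the assumption when group sizes and affinities are of order $\nu$ and the $\theta_j$ are of a common order. The second part allows $\varepsilon=\nu^{-\gamma}$ for every $0<\gamma<1/3$.

We write $A\asymp_PB$ when $A/B$ and $B/A$ are both bounded in probability. "With high probability" means with probability tending to one.

## 4. Asymptotic theory for the network

Our first result shows that few cycles force large resistances. It needs no assumption on the link probabilities. Let $\sum'$ denote a sum over the worker–firm pairs of $\mathcal C$ that are not linked.

**Theorem 4.1.** *For arbitrary $p_{ij}$,*
$$\mathbb E\Big[\frac1{s+1}\sum{}'\frac{p_{ij}}{1+R_{ij}}\Big]\le1.$$
*Hence, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$ either $G$ has no link or*
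$$\tau_1\ge\frac{\alpha}{(s+1)N^2}\Big(\sum{}'\sqrt{d_id_jp_{ij}}\Big)^2-2.$$

**Remark 1.** Together with Theorem 2.1, this gives a finite-sample minimax lower bound in any degree-corrected block model, including those with heavy-tailed $\theta_j$. We prove a matching upper bound only under Assumption A.

Let $k_*$ be the smallest number of eigenvalues of $L^+$ whose sum is at least half of its trace.

**Theorem 4.2.** *Under Assumption A:*

1. *$n,p,N\asymp_P\nu\varepsilon$ and $s\asymp_P\nu\varepsilon^3$;*
2. *$\operatorname{tr}L^+\asymp_P\nu$, $\ \|L^+\|_F^2\asymp_P\nu\varepsilon^{-3}$ and $\|L^+\|=O_P(\varepsilon^{-3}\ln^3\nu)$;*
3. *$k_*=O_P(\nu\varepsilon^3)$ and $m^{-2}\sum_{u,v}R_{uv}^2=O_P(\varepsilon^{-2})$.*

## 5. The variance decomposition

### 5.1 The threshold

**Theorem 5.1.** *Under Assumption A, for each $a\in\{w,f,c\}$,*
$$\mathcal R_a\asymp_P\mathcal R_a^0\asymp_P\min\{1,(\nu\varepsilon^5)^{-1/2}\}\asymp_P\min\{1,\sqrt m/s\}.$$
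*Clipped bias-corrected OLS attains this rate. In particular, $\mathcal R_a\to0$ in probability if and only if $\nu\varepsilon^5\to\infty$.*

**Remark 2.** The exponent has an informal explanation. The component consists of about $\nu\varepsilon^3$ pieces, each with $\varepsilon^{-2}$ nodes, joined by paths of length $1/\varepsilon$. Within a piece, raise worker effects by one and lower firm effects by one, fading out along these paths. Mean wages move by $\varepsilon$ on $1/\varepsilon$ links, so the squared signal per piece is $\varepsilon$. With an independent sign for each piece, the total information is of order $\nu\varepsilon^3\cdot\varepsilon^2$.

Below the threshold, the difficulty is present around every parameter value of bounded variance, and it is not caused by a few outliers.

**Theorem 5.2.** *Suppose that Assumption A holds, $\nu\varepsilon^5\to0$ and $\sigma=1$. Fix $t>0$. There is a random perturbation $\zeta=(\zeta_w,\zeta_f)$, whose law depends only on the network and $t$, with the following properties for every $\beta^0$ such that $q(\beta^0)=O_P(1)$.*

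1. *Given the network and $\beta^0$, the total variation distance between the laws of $X\beta^0+U$ and $X(\beta^0+\zeta)+U$ tends to zero in probability.*
2. *$(Q_w,Q_f,Q_c)(\beta^0+\zeta)=(Q_w,Q_f,Q_c)(\beta^0)+(t,t,-t)+o_P(1)$.*
3. *$N^{-1}\big(\|W\zeta_w\|_4^4+\|F\zeta_f\|_4^4\big)=O_P(1)$.*

**Remark 3.** By parts 1 and 2, positive sorting cannot be told apart from negative sorting. The theorem also bears on the distribution of fixed effects, which is He and Robin's target. Take $\beta^0=0$ and $t=1/2$. The centered, employment-weighted distribution of firm effects is a point mass under $\beta^0$. Under the perturbation it has variance near $t$ and a bounded fourth moment, so it stays away from that point mass in the weak topology. This distribution therefore has no uniformly consistent estimator either.

### 5.2 What ridge can gain

Let $\widehat\beta_\lambda=(X^\top X+\lambda I)^{-1}X^\top Y$. Write $Q_a(\widehat\beta_\lambda)=Y^\top\Gamma_a^\lambda Y$ with $\Gamma_a^\lambda$ symmetric, and define
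$$\widehat Q_a^\lambda=Q_a(\widehat\beta_\lambda)-\widehat\sigma^2\operatorname{tr}\Gamma_a^\lambda,$$
where $\widehat\sigma^2$ is still the OLS estimate.

**Assumption B.** Each node of the population has effect $\beta_u=\beta_u^*+\xi_u$. The $\beta_u^*$ are deterministic and uniformly bounded. The $\xi_u$ are independent and centered, have uniformly bounded variances, and are independent of $G$ and $U$.

This includes He and Robin's specification, where $\beta_u^*$ is a group mean. It permits sorting through the $p_{ij}$.

**Theorem 5.3.** *Suppose that Assumptions A and B hold and that $\sigma>0$ is fixed. For each $a$:*

1. *If $\lambda\ln^{10}\nu\to0$ and $\lambda^2\nu\varepsilon^3\to\infty$, for example if $\lambda=(\ln\nu)^{-11}$, then $\widehat Q_a^\lambda-Q_a\to0$ in probability.*
2. *If $\nu\varepsilon^5\to0$, then $|\widehat Q_a-Q_a|\to\infty$ in probability.*

**Remark 4.** This does not conflict with Theorem 5.2, because $\zeta$ depends on the realized links and so violates Assumption B. Below the threshold, no test can detect that violation.

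**Remark 5.** The penalty here vanishes, whereas He and Robin's concentration bounds use penalties of at least logarithmic order. If both of their penalties are at least $\lambda$, the ridge objective gives $\lambda\|\widehat\beta\|^2\le\|Y\|^2$. Hence $q(\widehat\beta)\le\max_ud_u\,\|Y\|^2/(\lambda N)$. Under Assumptions A and B, $\max_ud_u=o_P(\ln\nu)$ and $\|Y\|^2=O_P(N)$, so logarithmic penalties drive all three plug-in components to zero.

## 6. Application

The table below is computed from Tables 1 and 2 of He and Robin (2026). We recover $\tau_1$ as the total correction to their worker and firm shares, divided by their corrected residual share.

| | Sparser design | Denser design |
|---|---|---|
| Nodes $m$ | 10,308 | 10,009 |
| Links $N$ | 10,341 | 11,267 |
| Cycles $s$ | 34 | 1,259 |
| $\tau_1$ | 17.4 | 3.2 |
| $\tau_1/\sqrt{s+1}$ | 2.9 | 0.09 |
| $\sqrt m/s$ | 3.0 | 0.08 |
| Absolute error of corrected worker share | 0.47 | 0.03 |
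| Absolute error of corrected firm share | 0.35 | 0.03 |

The two networks have similar average degrees but lie on opposite sides of $s=\sqrt m$. Their Pareto firm weights fall outside Assumption A, so the row $\sqrt m/s$ is only an illustration of Theorem 5.1. Theorem 2.1 applies directly, and gives $r=1$ for the sparser design.

## 7. Conclusion

Under Assumption A and Gaussian homoscedastic residuals, the variance decomposition is uniformly consistently estimable exactly when the number of cycles dominates the square root of the number of nodes. Bias-corrected OLS already reaches this limit. Bias-corrected ridge goes beyond it under Assumption B, which restricts how the effects depend on the realized network. We have not determined sharp constants, or the rate for heavy-tailed firm sizes.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line. They are absolute in A.1. Elsewhere they depend only on the constants in the assumptions.

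### A.1 Proof of Theorem 2.1

**Upper bound.** Since $|Q_a|\le q$, we can write $\Gamma_a=\Omega^{1/2}M\Omega^{1/2}$ with $\|M\|\le1$. Hence
$$\|\Gamma_az\|^2\le\tau_\infty q,\qquad\|\Gamma_a\|_F\le\tau_2,\qquad|\operatorname{tr}\Gamma_a|\le\tau_1.$$
For $s\ge1$ the estimator is unbiased and $\widehat\sigma^2$ is independent of $HY$, so
$$\mathbb V\widehat Q_a=4\sigma^2\|\Gamma_az\|^2+2\sigma^4\|\Gamma_a\|_F^2+\frac{2\sigma^4(\operatorname{tr}\Gamma_a)^2}s\le4\sigma^2\tau_\infty q+2\sigma^4\tau_2^2+\frac{2\sigma^4\tau_1^2}s.\tag{1}$$
For $s=0$ the last term is replaced by a squared bias of at most $\tau_1^2$. Clipping does not increase the error and bounds it by 2.

**Comparing the components.** Let $g,g'$ be the centered versions of $W\mu$ and $F\phi$, divided by $\sqrt N$. Then
$$2Q_w-q=q-2Q_f=\langle g-g',g+g'\rangle,\qquad2Q_c+q=\|g+g'\|^2.$$
Also $\|g\pm g'\|^2\le2q$ and $\|g+g'\|^2\le\|z\|^2/N$. With $\iota_w=\iota_f=1$ and $\iota_c=-1$, this gives
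$$|2\iota_aQ_a-q|\le\big(2q\|z\|^2/N\big)^{1/2}.\tag{2}$$

**Lower bounds.** We use the usual testing reduction. Suppose that an admissible parameter and a prior give laws of $Y$ within total variation $1/2$. Suppose also that, with prior probability at least $3/4$, the drawn parameter is admissible and its target differs from the first one by at least $\Delta$. Chebyshev's inequality then shows that the minimax error is at least $\Delta/6$.

For part 1 it suffices to use the target $q$, and we may assume $\Omega\ne0$. Let $e_1,\dots,e_{m-1}$ be an orthonormal eigenbasis of $\Omega$ in the column space of $X$, with eigenvalues $\omega_1\ge\dots\ge\omega_{m-1}$.

*The term $\tau_2$.* Let $\sigma=1$ and $z=\sum_k\pm\sqrt{\eta_k}\,e_k$, with independent uniform signs. The chi-square divergence of the resulting law of $Y$ from its law under $z=0$ is
$$\prod_k\cosh\eta_k-1\le\exp\Big(\tfrac12\sum_k\eta_k^2\Big)-1.\tag{3}$$
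Take $\Delta=\min\{1,\tau_2\}$ and $\eta_k=\Delta\omega_k/\tau_2^2$. Then $q=\Delta$ and $\sum\eta_k^2\le1$, so the reduction applies.

Moreover $\|z\|^2/N=\Delta\tau_1/(N\tau_2^2)\le\Delta/\tau_1$. If $\tau_1\ge8$, inequality (2) gives $|Q_a|\ge\Delta/4$ for each $a$. This proves part 2.

*The term $\tau_\infty^{1/2}$.* With $\sigma=1$, compare $z=\tau_\infty^{-1/2}e_1$ and $z=(\tau_\infty^{-1/2}-1)_+e_1$. These means are at distance at most one, and their values of $q$ differ by at least $\min\{1,\tau_\infty^{1/2}\}$.

*The term $\tau_1/\sqrt{s+1}$.* If $\tau_2\ge\tau_1/6$, the first bound suffices. Otherwise take
$$\eta=\tfrac12\min\{1/\tau_1,1/\sqrt{s+1}\},\qquad z\sim\mathcal N(0,\eta H),\qquad\sigma^2=1-\eta.$$
The law of $Y$ differs from its law under $(z,\sigma)=(0,1)$ only in the variance of the $s$ residual coordinates. The Kullback–Leibler divergence is at most $s\eta^2/2\le1/8$. The target $q$ has mean $\eta\tau_1$ and variance $2\eta^2\tau_2^2$. It therefore lies in $[\eta\tau_1/2,1]$ with probability at least $3/4$. ∎

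### A.2 Proof of Theorem 4.1

Let $g$ be a graph and $e=(i,j)$ an unlinked pair in its largest component. Independence of the links gives $p_{ij}\Pr(G=g)\le\Pr(G=g+e)$.

Adding $e$ leaves the node set of the largest component unchanged and raises $s$ by one. By the Sherman–Morrison formula, the leverage of $e$ in $g+e$ satisfies $1-H_{ee}=1/(1+R_{ij}(g))$. Summing over $(g,e)$ bounds the expectation in the theorem by
$$\mathbb E\Big[\frac{1\{s\ge1\}}s\sum_{e\in\mathcal C}(1-H_{ee})\Big]\le1.$$
Here we used $\operatorname{tr}(I-H)=s$, which is Foster's (1949) identity.

Next, for every $f$,
$$N^{-2}\sum_{i,j}d_id_j(f_i-f_j)^2=q+\bar z^2,$$
where $\bar z$ is the average entry of $z=\nabla f$. Taking expectations over $z\sim\mathcal N(0,H)$ gives $N^{-2}\sum_{i,j}d_id_jR_{ij}=\tau_1+1/N$. By Cauchy–Schwarz,
$$N^{-2}\Big(\sum{}'\sqrt{d_id_jp_{ij}}\Big)^2\le(\tau_1+2)\sum{}'\frac{p_{ij}}{1+R_{ij}}.$$
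Markov's inequality completes the proof. ∎

### A.3 Two lemmas on near-critical graphs

Let $P$ be the symmetric $\nu\times\nu$ matrix of link probabilities. Let $x$ be its Perron vector, so that $Px=(1+\varepsilon)x$, normalized by $\max_ux_u=1$. By Assumption A, each $x_u$ is comparable to the average of $x$ over the opposite side. Hence $x_u\ge c$. We write $x(S)=\sum_{u\in S}x_u$, and similarly for other vectors.

Given a starting node $u$, let $Z_k$ be the set of nodes at distance $k$, $B_k$ the ball of radius $k$, and $\mathcal C(u)$ the component of $u$. Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_k$.

**Lemma A.1.** *Let $h$ be a sufficiently large integer. Consider a graph with independent links whose probability matrix $P'$ satisfies $P'_{uv}\le\kappa/\nu$ and $P'x\le(1+1/h)x$. Then:*

1. *$\mathbb E|B_h|\le Ch$, and $\Pr(\operatorname{dist}(u,v)\le2h)\le Ch/\nu$ for $v\ne u$;*
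2. *$\Pr(Z_h\ne\emptyset)\le C/h$ and $\mathbb E\min\{|\mathcal C(u)|,h^2\}\le Ch$;*
3. *$\Phi_k:=1\{Z_k\ne\emptyset\}e^{-|B_{k-1}|/h^2}$ satisfies $\mathbb E\Phi_k\le Ch^{-1}e^{-ck/h}$ for $k\ge h$.*

*Proof.* Part 1 follows by counting paths, since $(P'^k)_{uv}\le C(1+1/h)^k/\nu$ for $k\ge1$.

For part 2, put $S_k=x(Z_k)$. There is a constant $t_0$ such that $\Pr(Z_{k+1}=\emptyset\mid\mathcal F_k)\ge e^{-t_0S_k}$. If $d$ is Bernoulli with mean $\pi\le1/2$ and $0\le y\le t_0$, a second-order expansion gives $\ln\mathbb Ee^{-yd}\ge-\pi(y-cy^2)$.

Now $S_{k+1}$ is at most the sum of $x_v$ over the links from $Z_k$ to nodes $v\notin B_k$. Hence, for $0\le t\le t_0$,
$$\mathbb E[e^{-tS_{k+1}}\mid\mathcal F_k]\ge e^{-\varphi(t)S_k},\qquad\varphi(t)=\frac{(1+1/h)t}{1+ct}.$$
For large $h$, the map $\varphi$ sends $[0,t_0]$ into itself. Its iterates satisfy $1/\varphi^{\circ j}(t_0)\ge(1+1/h)^{-j}(1/t_0+cj)$. Therefore
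$$\Pr(Z_{k+h}=\emptyset\mid\mathcal F_k)\ge e^{-C|Z_k|/h}.\tag{4}$$
Taking $k=0$ gives the first claim of part 2. The second follows from $\min\{|\mathcal C(u)|,h^2\}\le|B_h|+h^21\{Z_h\ne\emptyset\}$.

For part 3, note that $\Phi_k$ is nonincreasing. If $|Z_j|\ge h$ for all $k\le j<k+h$, then $\Phi_{k+h}\le\Phi_k/e$. Otherwise, apply (4) at the first such $j$ with $|Z_j|<h$: extinction follows within $h$ steps with conditional probability at least $e^{-C}$. Thus $\mathbb E[\Phi_{k+2h}\mid\mathcal F_k]\le(1-c)\Phi_k$. Iterate, starting from $\mathbb E\Phi_h\le C/h$. ∎

**Lemma A.2.** *Let $G_1$ have link probabilities $P/(1+\varepsilon)$. Suppose that $h\to\infty$ and $h^3/\nu\to0$. With high probability, $G_1$ contains at least $c\nu/h^3$ disjoint rooted trees of depth at most $h$, each with at least $ch^2$ workers, at least $ch^2$ firms and at most $Ch^2$ nodes. The constants depend only on $\kappa$.*

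*Proof.* Delete a set $\mathcal U$ of at most $\nu/h$ nodes, and explore from a remaining node. Given $\mathcal F_k$, each unused node $v$ joins $Z_{k+1}$ independently. Its probability of doing so lies between $a_v-a_v^2$ and $a_v$, where
$$a_v=\sum_{u\in Z_k}P_{uv}/(1+\varepsilon)\le\kappa|Z_k|/\nu.$$
The sum of $a_vx_v$ over all nodes is $S_k$. Hence
$$S_k\Big(1-C\frac{|\mathcal U|+|B_k|}\nu\Big)\le\mathbb E[S_{k+1}\mid\mathcal F_k]\le S_k,\qquad\mathbb V(S_{k+1}\mid\mathcal F_k)\le S_k.$$
The upper bounds give $\mathbb ES_k\le1$ and $\mathbb ES_jS_k\le j+1$ for $j\le k$. Thus $\mathbb E|B_h|^2\le Ch^3$, and $\mathbb E[S_k|B_k|]\le Ch^2$ for $k\le h$. The lower bound then gives
$$\mathbb ES_{k+1}\ge(1-C/h)\mathbb ES_k-Ch^2/\nu,$$
so $\mathbb ES_k\ge c$ for $k\le h$.

Let $V=\sum_{h/2\le k<h}\min\{S_k,S_{k+1}\}$. Consecutive generations lie on opposite sides, so $B_h$ has at least $V/2$ nodes on each side. For $h/2\le k<h$, Lemma A.1 and Cauchy–Schwarz give $\mathbb E\sqrt{S_k}\le Ch^{-1/2}$. Hence
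$$\mathbb E\min\{S_k,S_{k+1}\}\ge\mathbb ES_{k+1}-\mathbb E\sqrt{S_k}\ge c.$$
We now have $\mathbb EV\ge ch$, $\mathbb EV^2\le Ch^3$ and $\Pr(V>0)\le C/h$. For a small constant $c_1$,
$$\Pr(V\ge c_1h^2)\ge\frac{(\mathbb EV-c_1h^2\Pr(V>0))^2}{\mathbb EV^2}\ge\frac ch.$$
Also $\Pr(|B_h|>C_1h^2)\le C/(C_1h)$. With $C_1$ large, the breadth-first tree of $B_h$ has the required properties with probability at least $c/h$.

Start from $\mathcal U=\emptyset$ and make $\lfloor c_2\nu/h^2\rfloor$ such attempts. Add each ball to $\mathcal U$, and stop early if $|\mathcal U|>\nu/h$. Links among unused nodes remain unexamined. For small $c_2$, the conditional mean sizes of the balls sum to at most $\nu/(2h)$. Their conditional variances sum to at most $C\nu h=o(\nu^2/h^2)$. By Chebyshev's inequality for martingales, an early stop has vanishing probability. Comparing the number of successes with a binomial variable finishes the proof. ∎

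### A.4 Proof of Theorem 4.2

**Step 1: upper bounds on $m$ and $s$.** Apply Lemma A.1 to $G$ with $h_0=\lfloor1/\varepsilon\rfloor$. Suppose that $u$ and $v$ are connected and at distance greater than $2h_0$. Then the exploration from $u$ reaches distance $h_0$. So does the exploration from $v$ after the ball $B_{h_0}$ around $u$ is deleted. Conditioning on that ball gives, for $u\ne v$,
$$\Pr(u\leftrightarrow v)\le Ch_0/\nu+C/h_0^2\le C\varepsilon^2.$$
Hence $\mathbb Em^2\le C\nu^2\varepsilon^2$.

Now delete each link independently with probability $2\varepsilon$. The expected number of surviving cycles is at most
$$\sum_k(1-2\varepsilon)^k\operatorname{tr}(P^k)/k\le C\ln(1/\varepsilon).$$
The expected number of deleted links that lay on a cycle of $G$ is at most $2\varepsilon\sum p_{ij}\Pr(i\leftrightarrow j)\le C\nu\varepsilon^3$. The sum of these two counts bounds $s$. Hence $\mathbb Es\le C\nu\varepsilon^3$.

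**Step 2: an expanding core.** Put $\rho=\varepsilon/(6\kappa\nu)$, so that $p_{ij}-p_{ij}/(1+\varepsilon)\ge3\rho$. We can write $G$ as the union of four independent bipartite graphs. The graph $G_1$ is as in Lemma A.2, $G_2$ has link probabilities at least $\rho$, and $G_3,G_4$ have link probabilities exactly $\rho$.

Take $h=\lceil K/\varepsilon\rceil$, and take $J_0=\lceil c\nu/h^3\rceil$ trees from Lemma A.2. Since $\rho h^4\to0$, pairs of trees are joined in $G_2$ independently, with probability at least $c\rho h^4$. Fix the constant $K\ge1$ so that this exceeds $2/J_0$.

We use Corollary 1 of Krivelevich (2018): *for every $\delta>0$ there is $\gamma>0$ such that, with high probability, the Erdős–Rényi graph $G(k,(1+\delta)/k)$ contains an induced $\gamma$-expander of bounded degree on at least $\gamma k$ vertices.* In a $\gamma$-expander, every set $S$ of at most half the vertices has at least $\gamma|S|$ outside neighbors.

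We obtain $J\asymp\nu/h^3$ *core trees*, with roots $o_1,\dots,o_J$, joined by such an expander. Let $\mathcal A$ be the union of their nodes. It is determined by $G_1$ and $G_2$, and its size on each side is of order $\nu\varepsilon$. We work on the event that this construction succeeds, and set all variables of Steps 3–5 to zero otherwise.

Each expander edge gives a path of length at most $2h+1$ between two roots. Each link lies on a bounded number of these paths. Cheeger's inequality and Cauchy–Schwarz along the paths give
$$\sum_b(f(o_b)-\bar f_o)^2\le Ch\|\nabla f\|^2,\tag{5}$$
where $\bar f_o$ is the average of $f$ over the roots.

With high probability, $G_3$ has at least $c\rho(\nu\varepsilon)^2\ge c\nu\varepsilon^3$ links within $\mathcal A$ that are outside a given spanning tree of $\mathcal A$ in $G_1\cup G_2$. Part 1 will therefore follow once Step 4 shows that $\mathcal A\subset\mathcal C$.

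**Step 3: distance to the core.** Let $G^-$ be the union of $G_1,G_2,G_3$ and the links of $G_4$ that do not join $\mathcal A$ to its complement. Let $D_u$ be the distance from $u$ to $\mathcal A$ in $G^-$, if that is finite. Otherwise, let $D_u$ be the largest distance from $u$ within its component of $G^-$. We claim that
$$\Pr(D_u>k)\le C\varepsilon e^{-c\varepsilon k},\qquad k\ge h.\tag{6}$$

For $u\notin\mathcal A$, explore from $u$ in $G$ with $\mathcal A$ deleted, and let $B'$ be the ball of radius $k-1$. Let $E$ be the event that $u\notin\mathcal A$, this exploration reaches distance $k$, and $B'$ has no link to $\mathcal A$ in $G_1\cup G_2$.

Condition on $G_1$, $G_2$ and the links of $G$ outside $\mathcal A$. Each node outside $\mathcal A$ then has a $G_3$-link to $\mathcal A$ independently, with probability of order $\varepsilon^2$. The same holds for $G_4$. The event $D_u>k$ requires $E$ and the absence of $G_3$-links from $B'$ to $\mathcal A$. Therefore
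$$\Pr(D_u>k)\le\mathbb E\big[1_Ee^{-c\varepsilon^2|B'|}\big].\tag{7}$$
On $E$, with conditional probability at least $e^{-C\varepsilon^2|B'|}$, the set $B'$ has no link at all to $\mathcal A$. The exploration then agrees with that in $G$ up to distance $k$. Lemma A.1(3), with $h_0$, gives
$$\mathbb E\big[1_Ee^{-C'\varepsilon^2|B'|}\big]\le C\varepsilon e^{-c\varepsilon k}.\tag{8}$$

Split (7) according to whether $|B'|\le\delta k/\varepsilon$. By (8), the first part is at most $e^{C'\delta\varepsilon k}C\varepsilon e^{-c\varepsilon k}$. The second is at most
$$e^{-c\delta\varepsilon k}\Pr(|\mathcal C(u)|>\delta\varepsilon^{-2})\le C\delta^{-1}\varepsilon e^{-c\delta\varepsilon k},$$
by Lemma A.1(2). A small constant $\delta$ gives (6). In particular, $\bar D_u=D_u1\{D_u>h\}$ satisfies
$$\mathbb E\bar D_u\le C,\qquad\mathbb E\bar D_u^2\le Ch,\tag{9}$$
and $\max_u\bar D_u\le Ch\ln\nu$ with high probability.

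**Step 4: routes to the roots.** We build a spanning forest of $G^-$. In the component containing $\mathcal A$, keep the core trees and give every other node a parent one step closer to $\mathcal A$. In each other component, take a breadth-first tree. Node $u$ has depth at most $2h+\bar D_u$.

Call $u\notin\mathcal A$ *marked* if it has a $G_4$-link to $\mathcal A$, and in that case choose one such link uniformly. Given the links used to define $G^-$, marks are independent, with probabilities of order $h^{-2}$. Given also the marks, the chosen links end in independent core trees, each tree having probability at most $C/J$.

Walk around each tree of the forest, starting at its root and crossing every edge twice. List the nodes outside $\mathcal A$ in order of first visit. Call the marked nodes and the roots $o_b$ *exits*. Assign each listed node to the last exit at or before it in this order, read cyclically. Let $I_y$ be the set of nodes assigned to exit $y$.

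With high probability, every run of $Ch^2\ln\nu$ cyclically consecutive listed nodes contains a mark. Thus every $I_y$, and every tree without an exit, has at most $Ch^2\ln\nu=o(\nu\varepsilon)$ nodes. The trees without an exit span exactly the components of $G$ that miss $\mathcal A$. Hence $\mathcal A\subset\mathcal C$, which proves part 1.

We now route each $u\in\mathcal C$ to a root. A core node follows its core tree. A node $u\in I_y$ follows the forest to $y$. If $y$ is marked, it continues along the chosen link and then along the core tree it reaches. Erase loops, and call the resulting path $\gamma_u$. Its length is at most $h$ for a core node, and at most $C(h+\bar D_u+\bar D_y)$ for $u\in I_y$.

The forest paths from $I_y$ to $y$ use only the part of the walk between $y$ and the next exit. A link belongs to at most two such parts. Beyond that, it serves at most one root, as a chosen link or as part of a core tree. So each link is used by routes to at most three different roots. Define
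$$w_y=\sum_{u\in I_y}(h+\bar D_u+\bar D_y),\qquad\Lambda_b=h^3+\sum_{y\text{ routed to }o_b}w_y.$$
The sum of $h+|\gamma_u|$ over the nodes routed to $o_b$ is at most $C\Lambda_b$. We claim that
$$\operatorname{tr}L^+\le C\sum_b\Lambda_b,\qquad\|L^+\|_F^2\le C\sum_b\Lambda_b^2,\qquad\|L^+\|\le C\max_b\Lambda_b.\tag{10}$$

To see this, view $\gamma_u$ as a signed indicator vector of links. Let $m_b$ be the number of nodes routed to $o_b$. Define $g_b$ in the column space of $\nabla$ by $g_b^\top\nabla f=f(o_b)-\bar f_o$. If $z=\nabla f$ and $\bar f$ is the average of $f$ over $\mathcal C$, then
$$\|f-\bar f\|^2\le2z^\top(M'+M'')z,\qquad M'=\sum_u\gamma_u\gamma_u^\top,\quad M''=\sum_bm_bg_bg_b^\top.$$
By the Courant–Fischer theorem, the ordered eigenvalues of $L^+$ are bounded by those of $2(M'+M'')$.

Group the terms of $M'$ by root. The $b$th group $M_b$ is positive semidefinite with trace at most $C\Lambda_b$. We have $M'=\mathcal J^\top(\bigoplus_bM_b)\mathcal J$, where $\mathcal J$ copies each coordinate at most three times, so that $\|\mathcal J\|^2\le3$. Thus $M'$ obeys the three bounds in (10).

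By (5), $\sum_bg_bg_b^\top\preceq ChI$. The ordered eigenvalues of $M''$ are therefore at most the ordered values of $Chm_b$, and $hm_b\le C\Lambda_b$. The triangle inequality for the three norms proves (10).

**Step 5: bounds on $\Lambda_b$.** Condition on the links used to define $G^-$. Gaps between marks are dominated by geometric variables with mean $Ch^2$. Hence the set $I_y$ containing a given $u$, taken to be empty if there is none, has expected size at most $C\min\{|\mathcal C^-(u)|,h^2\}$. Here $\mathcal C^-(u)\subset\mathcal C(u)$ is the component of $u$ in $G^-$. Also
$$\mathbb E\big[1\{y\text{ marked}\}|I_y|^j\big]\le Ch^{2j-2},\qquad j=1,2.$$
Core roots have $\bar D=0$. Using (9), Step 1 and Lemma A.1(2), we obtain the unconditional bounds
$$\mathbb E\sum_y\sum_{u\in I_y}(h+\bar D_u+\bar D_y)^j\le Ch^j\mathbb Em+C\sum_u\mathbb E\bar D_u^j\le C\nu h^{j-1},\qquad j=1,2,\tag{11}$$
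and
$$\mathbb E\sum_yw_y^2\le C\,\mathbb E\sum_y\Big[|I_y|\sum_{u\in I_y}(h^2+\bar D_u^2)+|I_y|^2\bar D_y^2\Big]\le C\nu h^3.$$

By (11), $\sum_b\Lambda_b=O_P(\nu)$. Given the marks, the destinations are independent, so the conditional mean of $\sum_b\Lambda_b^2$ is at most
$$CJh^6+C\sum_yw_y^2+\frac CJ\Big(\sum_yw_y\Big)^2=O_P(\nu h^3).$$
Finally, $\max_yw_y\le Ch^3\ln^2\nu$ with high probability. Bernstein's inequality and a union bound give $\max_b\Lambda_b=O_P(\nu/J+h^3\ln^3\nu)$. With (10), this proves the upper bounds in part 2.

By (5), the resistance between any two roots is at most $Ch$. So $R_{uv}\le|\gamma_u|+|\gamma_v|+Ch$, and (11) with $j=2$ gives the resistance bound in part 3.

**Step 6: lower bounds.** With high probability, $\mathcal C$ has at least $c\nu^2\varepsilon^2$ unlinked worker–firm pairs. Theorem 4.1 and Step 1 give $\sum'(1+R_{ij})^{-1}=O_P(\nu^2\varepsilon^3)$. By Cauchy–Schwarz, $\sum'(1+R_{ij})$ is at least of order $\nu^2\varepsilon$ in probability. Since $m^2=o_P(\nu^2\varepsilon)$ and $m\operatorname{tr}L^+=\sum_{u<v}R_{uv}$, we obtain $\operatorname{tr}L^+\asymp_P\nu$.

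To bound $k_*$, fix $\alpha>0$. For large $\nu$, with probability at least $1-\alpha$, we have $\operatorname{tr}L^+\ge c_\alpha\nu$ and $m\le C_\alpha\nu\varepsilon$. Let $h_1=\lfloor\eta/\varepsilon\rfloor$ for a constant $\eta\le1$. Put each node in a set $\mathcal S$ independently, with probability $h_1^{-2}$. With high probability, $1\le|\mathcal S\cap\mathcal C|\le2m/h_1^2$.

Delete from $L$ the rows and columns indexed by $\mathcal S$. The diagonal entries of the inverse of this matrix are the resistances to $\mathcal S$, which are at most the distances to $\mathcal S$. By interlacing, the eigenvalues of $L^+$ other than the $|\mathcal S\cap\mathcal C|$ largest sum to at most
$$\sum_{u\in\mathcal C}\operatorname{dist}(u,\mathcal S)\le mth_1+\Xi,\qquad\Xi=\sum_u\sum_{k>th_1}1\{k\le\operatorname{dist}(u,\mathcal S)<\infty\},$$
for any integer $t\ge1$.

Lemma A.1(3), with $h_1$, gives $\mathbb E\Xi\le C\nu e^{-ct}$, with constants that do not depend on $\eta$. Choose $t$ so that $\Pr(\Xi>c_\alpha\nu/4)\le\alpha$. Then choose $\eta$ so that $C_\alpha t\eta\le c_\alpha/4$. With probability at least $1-2\alpha-o(1)$, the remaining eigenvalues carry at most half of the trace, and so $k_*\le2m/h_1^2$.

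Hence $k_*=O_P(\nu\varepsilon^3)$. The inequality $\|L^+\|_F^2\ge(\operatorname{tr}L^+)^2/(4k_*)$ gives the last lower bound. ∎

### A.5 Proof of Theorem 5.1

We compare $\Omega$ with $L^+$. For a large constant $C$, the probability that some set of $j$ nodes spans at least $Cj$ links, for some $j$, is at most
$$\sum_{j\le\nu}\Big[\frac{e\nu}j\Big(\frac{e\kappa j}{C\nu}\Big)^C\Big]^j=o(1).$$
Outside this event, repeatedly removing a node of minimum degree assigns each link to one of its ends, with at most $2C$ links per node. Therefore, for every $f$,
$$\sum_ud_u|f_u|^j\le C\big(\|f\|_j^j+\|\nabla f\|_j^j\big),\qquad j=2,4.\tag{12}$$
Since $m/2\le N\le Cm$, we obtain the first of the inequalities
$$q(f)\le\frac Cm\big(\|f-\bar f\|^2+\|\nabla f\|^2\big),\qquad\frac{\|f-\bar f\|^2}m\le C\Big(q(f)+\frac{\|\nabla f\|^2}m\Big).\tag{13}$$
The second holds because $d_u\ge1$, and because the degree-weighted means of $f$ on the two sides differ by $\bar z$, with $\bar z^2\le\|\nabla f\|^2/N$.

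Let $v_1\ge\dots\ge v_{m-1}$ be the nonzero eigenvalues of $L^+$. By (13) and Courant–Fischer,
$$\omega_k\le C(v_k+1)/m,\qquad v_k/m\le C(\omega_k+1/m).\tag{14}$$
Theorem 4.2 now gives
$$\tau_1\asymp_P\frac1\varepsilon,\qquad\tau_2\asymp_P\frac{\tau_1}{\sqrt{s+1}}\asymp_P\frac{\sqrt m}s\asymp_P\frac1{\sqrt{\nu\varepsilon^5}},\qquad\tau_\infty=O_P\Big(\frac{\ln^3\nu}{\nu\varepsilon^4}\Big).\tag{15}$$
Since $\varepsilon\ln^3\nu\to0$, we have $\tau_\infty=o_P(\tau_2^2)$. Theorem 2.1(1) gives the upper bound, and Theorem 2.1(2) gives the lower bound. ∎

### A.6 Proof of Theorem 5.2

Let $\eta=2t/\sum_{k\le k_*}\omega_k$. By (14), the denominator is at least $c\operatorname{tr}L^+/m-1$. Hence $\eta=O_P(\varepsilon)$. With independent uniform signs, define
$$z=X\zeta=\sqrt\eta\sum_{k\le k_*}\pm e_k,$$
and normalize $\zeta$ so that the corresponding function $f$ has average zero.

The divergence (3) is unchanged by the common shift $X\beta^0$. Since $k_*\eta^2=O_P(\nu\varepsilon^5)$, it tends to zero in probability. This proves part 1.

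We have $q(\zeta)=2t$ and $\|z\|^2/N\le\eta$. By (2), $Q_a(\zeta)=\iota_at+o_P(1)$. The cross term $2z^\top\Gamma_aX\beta^0$ has conditional mean zero and variance at most $4\eta\tau_\infty q(\beta^0)$, which is $o_P(1)$ by (15). This proves part 2.

Finally, $f_u-f_v$ is the inner product of $z$ with the unit electrical flow from $u$ to $v$, whose squared norm is $R_{uv}$. Its fourth moment over the signs is thus at most $3\eta^2R_{uv}^2$. Jensen's inequality and Theorem 4.2(3) give
$$\frac{\|f\|_4^4}m\le\frac1{m^2}\sum_{u,v}(f_u-f_v)^4=O_P(1).$$
Each entry of $z$ has fourth moment at most $3\eta^2$. Part 3 follows from (12). ∎

### A.7 Proof of Theorem 5.3

**Local averages of the effects.** Write $f=f^*+\xi$ for the effects, with the signs of firms reversed. Adding a constant to $f$ changes neither the wages nor the targets. We may therefore assume that $\sum_ux_uf_u^*=0$ over the population.

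Let $P_0=P/(1+\varepsilon)$. The matrix $T_{uv}=(P_0)_{uv}x_v/x_u$ is stochastic, with stationary weights proportional to $x_u^2$. Put $\widetilde T=(I+T)/2$. Every entry of $\widetilde T^2$ is at least $c/\nu$. By Doeblin's argument, $\frac12\sum_{k\ge0}\widetilde T^k(f^*/x)$ converges to a uniformly bounded vector. Multiplying it entrywise by $x$ gives a bounded solution $\psi$ of
$$\psi-P_0\psi=f^*.$$

Delete each link of $G$ independently with probability $\delta=(\ln\nu)^{-2}$, and call the resulting components *cells*. The sample $\mathcal C$ splits into $O_P(\delta m)$ cells.

Explore the cell of a node $u$ one node at a time. Let $\mathcal N_j$ be the set of new neighbors of the $j$th node processed, $u_j$. For $g=x$ or $g=\psi$, the centered increments $g(\mathcal N_j)-\mathbb E[g(\mathcal N_j)\mid\text{past}]$ have conditional moment generating function at most $e^{C\theta^2}$ for $|\theta|\le1$. By a union bound, with high probability their partial sums up to time $t$ are $O(\sqrt{t\ln\nu}+\ln\nu)$, simultaneously for all $u$ and $t\le\nu$.

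A cell $\mathcal K$ of size $t$ satisfies $g(\mathcal K)=g_u+\sum_{j\le t}g(\mathcal N_j)$. For $g=x$, the $j$th conditional mean is at most $(1-\delta/2)x_{u_j}$. Hence $\delta t\le C(\sqrt{t\ln\nu}+\ln\nu)$, and every cell has $t\le C\ln^5\nu$.

For $g=\psi$, the $j$th conditional mean is then $(P_0\psi)_{u_j}+O(\delta)$, because $\varepsilon$ and $t/\nu$ are smaller than $\delta$. Therefore
$$|f^*(\mathcal K)|\le C(\sqrt{t\ln\nu}+\ln\nu+\delta t).$$

Now restrict all vectors to $\mathcal C$, and let $\Pi$ be the projection that averages within cells. Summing over cells and using Cauchy–Schwarz,
$$\|\Pi f^*\|^2\le C\sum_{\mathcal K}|f^*(\mathcal K)|=O_P\big(m/\sqrt{\ln\nu}\big).$$
The conditional mean of $\|\Pi\xi\|^2$ is at most a constant times the number of cells. Thus $\|\Pi f\|^2=o_P(m)$. Assumption B also gives $\|f\|^2=O_P(m)$ and $q(f)=O_P(1)$.

**Bias.** Given the network and the effects, the ridge estimate $(L+\lambda I)^{-1}\nabla^\top Y$ has mean $f-b$, where $b=\lambda(L+\lambda I)^{-1}f$. Hence $\widehat Q_a^\lambda$ has mean $Q_a(f-b)$. The spectral theorem gives
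$$\|b\|^2\le\langle f,b\rangle,\qquad\|b\|\le\|f\|,\qquad\|\nabla b\|^2\le\lambda\|f\|^2.$$
Cells are connected and have at most $C\ln^5\nu$ nodes, so $\|b-\Pi b\|\le C\ln^5\nu\,\|\nabla b\|$. It follows that
$$\|b\|^2\le\langle\Pi f,b\rangle+\langle f,b-\Pi b\rangle\le\|\Pi f\|\|f\|+C\sqrt\lambda\,\ln^5\nu\,\|f\|^2=o_P(m).$$
By (13), $q(b)=o_P(1)$. Therefore
$$|Q_a(f-b)-Q_a(f)|\le2\sqrt{q(f)q(b)}+q(b)=o_P(1).$$

**Variance.** Let $\Omega^\lambda=\Gamma_w^\lambda+\Gamma_f^\lambda$. We have $\|(L+\lambda I)^{-1}\nabla^\top\|^2\le1/\lambda$ and $\|\nabla(L+\lambda I)^{-1}\nabla^\top\|\le1$. By (13), $\|\Omega^\lambda\|\le C/(m\lambda)$. Also $\Omega^\lambda$ has rank at most $m$. The calculation in (1) bounds the conditional variance of $\widehat Q_a^\lambda$ by
$$C\Big(\frac{q(f-b)}{m\lambda}+\frac1{m\lambda^2}+\frac1{s\lambda^2}\Big)=o_P(1).$$
This proves part 1.

**Divergence of bias-corrected OLS.** Taking expectations in (2) with $z\sim\mathcal N(0,H)$ gives $|2\iota_a\operatorname{tr}\Gamma_a-\tau_1|\le\sqrt{2\tau_1}$. If $\nu\varepsilon^5\to0$, then (15) shows that $|\operatorname{tr}\Gamma_a|/\sqrt s\to\infty$ in probability.

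Given the network, the effects and $HY$, the error $\widehat Q_a-Q_a$ is a constant minus $\widehat\sigma^2\operatorname{tr}\Gamma_a$. For $s\ge2$, the variable $\widehat\sigma^2/\sigma^2\sim\chi_s^2/s$ has density at most $C\sqrt s$. The probability that the error lies in any fixed bounded interval therefore tends to zero. This proves part 2. ∎
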